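\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\def\R{\mathbb{R}}
\def\Diag{\textup{Diag}}
\def\trace{\textup{Tr}}

\title{Self-Concordance of the Relative Entropy Barrier via Arrow Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Karimi and Tun\c{c}el proved that the natural barrier for the epigraph of vector relative entropy is self-concordant with parameter $2\ell+1$. We give a short, self-contained proof. At every point, the barrier agrees to third order with the log-determinant barrier of a symmetric arrow matrix of order $2\ell+1$, and so it inherits the required inequalities. The argument uses a three-term Taylor expansion and a Schur complement. It needs neither the compatibility theorem of Nesterov and Nemirovskii nor operator convexity. The same matrices give a global upper bound on the barrier, and a proof of the theorem of Fawzi and Saunderson on quantum relative entropy.
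\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Relative entropy programming deals with constraints of the form
\begin{equation}\label{eq:f}
f(u,z):=\sum_{i=1}^{\ell}u_i\ln(u_i/z_i)\leq t,\qquad u,z\in\R^\ell_{++}.
\end{equation}
An interior-point method can handle \eqref{eq:f} directly once it has a \emph{self-concordant (s.c.) barrier} for this set. Karimi and Tun\c{c}el supply one in their paper on the solver DDS \cite{KT}. Much of that paper is a users' guide, and the statements labeled as theorems in it are quoted from other sources. We take its main theorem to be the following result, stated in its Section 8 and proved in its Appendix E.

\begin{theorem}[Karimi and Tun\c{c}el \cite{KT}]\label{thm:main}
For every $\ell\geq1$, the function
\begin{equation}\label{eq:Phi}
\Phi(t,u,z):=-\ln\bigl(t-f(u,z)\bigr)-\sum_{i=1}^\ell\ln(u_i)-\sum_{i=1}^\ell\ln(z_i)
\end{equation}
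is a $(2\ell+1)$-logarithmically homogeneous (LH) s.c.\ barrier for the closure of the epigraph of $f$.
\end{theorem}

The case $\ell=1$ is the older barrier for the exponential cone; see \cite{Chares}. Fawzi and Saunderson \cite{FS} extended Theorem \ref{thm:main} to quantum relative entropy. He, Saunderson and Fawzi \cite{HSF} then simplified that extension by using operator convexity along lines. The proofs in \cite{KT,FS,HSF} all bound the third derivative of the entropy in terms of its second derivative, a property called \emph{compatibility}. They then pass to the barrier by a theorem of Nesterov and Nemirovskii (\cite{NN}-Proposition 5.1.7, \cite{Nesterov}-Theorem 5.4.4).

We instead write down a symmetric matrix $M$ of order $2\ell+1$, depending on a point $w$ and a direction $d$, such that
\begin{equation}\label{eq:contact}
\Phi(w+sd)=\Phi(w)-\ln\det(I+sM)+O(s^4).
\end{equation}
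Self-concordance involves only three derivatives, so \eqref{eq:contact} transfers it from $-\ln\det$ to $\Phi$. This differs from the earlier proofs in three ways:
\begin{itemize}
\item Compatibility is not verified, and the theorem that uses it is neither quoted nor reproved.
\item The derivatives of $\Phi$ are never expanded and estimated term by term. The only inequality behind the third derivative bound is $\|\lambda\|_3\leq\|\lambda\|_2$.
\item All $\ell$ are treated at once, and the parameter $2\ell+1$ is the order of $M$.
\end{itemize}

The ingredients have precedents. Reading derivatives as power sums of eigenvalues is the standard argument for $-\ln\det$ \cite{NN} and for hyperbolic barriers \cite{Guler}. Schur complements are used in \cite{FSP} to represent rational approximations of the logarithm. Our particular rational function corresponds to an upper bound of Nishiyama and Sason on relative entropy by two $\chi^2$-divergences (\cite{NS}-Proposition 1). To our knowledge, the identity \eqref{eq:contact} and its use for proving self-concordance are new.

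Sections \ref{sec:arrow} and \ref{sec:RE} contain the whole proof of Theorem \ref{thm:main}. Two further uses of the construction follow: a global bound in Section \ref{sec:global}, and the quantum case in Section \ref{sec:QRE}. Appendix \ref{sec:compare} compares the proof with earlier ones step by step.

\subsection{Definitions}
Let $\Omega$ be a nonempty open convex cone. A $C^3$ function $\Phi:\Omega\to\R$ is a \emph{$\vartheta$-LH s.c.\ barrier} for the closure of $\Omega$ if the following two conditions hold.
\begin{itemize}
\item[(B1)] $\Phi(\alpha w)=\Phi(w)-\vartheta\ln(\alpha)$ for all $w\in\Omega$ and $\alpha>0$, and $\Phi\to+\infty$ along every sequence in $\Omega$ that converges to a boundary point.
\item[(B2)] For all $w\in\Omega$ and $d\neq0$, the function $\varphi(s):=\Phi(w+sd)$ satisfies
\begin{equation}\label{eq:sc}
\varphi''(0)>0,\qquad |\varphi'''(0)|\leq2\,\varphi''(0)^{3/2},\qquad \varphi'(0)^2\leq\vartheta\,\varphi''(0).
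\end{equation}
\end{itemize}

\section{Arrow matrices}\label{sec:arrow}
An \emph{arrow matrix} is a real symmetric matrix that is diagonal outside its first row and column. The following lemma recognizes the determinant of such a matrix.

\begin{lemma}\label{lem:arrow}
Let $S$ be a $C^3$ function near $s=0$ with
\begin{equation}\label{eq:S}
S(s)=T+ps-\sum_{j=1}^k\frac{c_js^2}{1+m_js}+O(s^4),
\end{equation}
where $T>0$, all $c_j\geq0$, and $(p,m)\in\R^{1+k}$ is nonzero. Then
$\varphi(s):=-\ln S(s)-\sum_{j=1}^k\ln(1+m_js)$
satisfies \eqref{eq:sc} with $\vartheta=k+1$.
\end{lemma}

\begin{proof}
Choose $v\in\R^k$ with $v_j^2=c_j/T$, and define
\[
M:=\begin{bmatrix}p/T&v^\top\\ v&\Diag(m)\end{bmatrix}\neq0.
\]
The Schur complement formula gives
\begin{equation}\label{eq:schur}
\det(I+sM)=\frac1T\Biggl(T+ps-\sum_{j=1}^k\frac{c_js^2}{1+m_js}\Biggr)\prod_{j=1}^k(1+m_js).
\end{equation}
Let $\lambda_0,\ldots,\lambda_k\in\R$ be the eigenvalues of $M$. Since $T>0$, the error term in \eqref{eq:S} can be moved outside the logarithm, and we get
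\[
\varphi(s)+\ln(T)=-\ln\det(I+sM)+O(s^4)=-\sum_{j=0}^k\ln(1+\lambda_js)+O(s^4).
\]
Therefore
\[
\varphi'(0)=-\sum_j\lambda_j,\qquad \varphi''(0)=\sum_j\lambda_j^2>0,\qquad \varphi'''(0)=-2\sum_j\lambda_j^3.
\]
The second inequality in \eqref{eq:sc} follows from $|\lambda_j|^3\leq\|\lambda\|_2\,\lambda_j^2$, and the third is the Cauchy--Schwarz inequality.
\end{proof}

\section{Vector relative entropy}\label{sec:RE}
We begin with a single summand. As $x,y\to1$,
\begin{equation}\label{eq:key}
x\ln(x/y)=x-y+\frac{(x-y)^2}{6x}+\frac{(x-y)^2}{3y}+O\bigl((x-y)^4\bigr).
\end{equation}
To check this, divide by $y$ and put $x/y=1+\varepsilon$. The expressions to be compared are
\[
(1+\varepsilon)\ln(1+\varepsilon)\qquad\text{and}\qquad \varepsilon+\frac{\varepsilon^2}{6(1+\varepsilon)}+\frac{\varepsilon^2}{3},
\]
and both equal $\varepsilon+\varepsilon^2/2-\varepsilon^3/6+O(\varepsilon^4)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
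The function $\Phi$ is smooth on the open cone $\Omega:=\{(t,u,z):u,z\in\R^\ell_{++},\ t>f(u,z)\}$. Fix $w=(t,u,z)\in\Omega$ and $d=(d_t,d_u,d_z)\neq0$, and write $(d_u)_i=a_iu_i$ and $(d_z)_i=b_iz_i$. With $x:=1+a_is$ and $y:=1+b_is$, the $i$th summand of $f(u+sd_u,z+sd_z)$ is
\[
u_ix\ln(u_i/z_i)+u_ix\ln(x/y).
\]
The first term is affine in $s$. Applying \eqref{eq:key} to the second, with $x-y=(a_i-b_i)s$, and summing over $i$ yields
\begin{equation}\label{eq:line}
\begin{split}
f(u+sd_u,z+sd_z)={}&f(u,z)+\gamma s\\
&+\sum_{i=1}^\ell u_i(a_i-b_i)^2\left(\frac{s^2/6}{1+a_is}+\frac{s^2/3}{1+b_is}\right)+O(s^4),
\end{split}
\end{equation}
where $\gamma=f'(u,z)[(d_u,d_z)]$. The coefficient of $s^2$ is nonnegative, so $f$ and $\Omega$ are convex.

By \eqref{eq:line}, the slack $S(s):=t+sd_t-f(u+sd_u,z+sd_z)$ has the form \eqref{eq:S} with $k=2\ell$, $T=t-f(u,z)$, $p=d_t-\gamma$ and $m=(a,b)$. If $m=0$, then $p=d_t\neq0$. Moreover, $\Phi(w+sd)$ differs by a constant from $-\ln S(s)-\sum_j\ln(1+m_js)$. Lemma \ref{lem:arrow} now gives (B2) with $\vartheta=2\ell+1$.

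For (B1), note that
\[
e^{-\Phi(t,u,z)}=\bigl(t-f(u,z)\bigr)\prod_{i=1}^\ell u_iz_i
\]
is homogeneous of degree $2\ell+1$. From $\ln(r)\geq1-1/r$ we have $f(u,z)\geq\sum_i(u_i-z_i)$. Hence all the factors stay bounded along a sequence in $\Omega$ that converges to a boundary point. Along such a sequence, either some $u_i$ or $z_i$ tends to zero, or $f$ is continuous at the limit and $t-f(u,z)$ tends to zero. In both cases $e^{-\Phi}\to0$.
\end{proof}

\begin{example}
Take $\ell=1$, $w=(1,1,1)$ and $d=(0,1,0)$. Then
\[
M=\begin{bmatrix}-1&1/\sqrt6&1/\sqrt3\\ 1/\sqrt6&1&0\\ 1/\sqrt3&0&0\end{bmatrix},
\]
with $\trace(M)=0$, $\trace(M^2)=3$ and $\trace(M^3)=-1$. This agrees with the direct expansion
\[
\Phi(w+sd)=-\ln\bigl(1-(1+s)\ln(1+s)\bigr)-\ln(1+s)=\tfrac32s^2+\tfrac13s^3+O(s^4).
\]
\end{example}

\section{A global bound for the barrier}\label{sec:global}
Keep the notation of Section \ref{sec:RE}, and let $h_i:=(a_i-b_i)\sqrt{u_i/(6T)}$. The arrow matrix in \eqref{eq:contact} can be taken to be
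\[
M_w(d):=\begin{bmatrix}p/T&h^\top&\sqrt2\,h^\top\\ h&\Diag(a)&0\\ \sqrt2\,h&0&\Diag(b)\end{bmatrix},
\]
which is linear in $d$. Thus a single linear matrix inequality models $\Phi$ at $w$ in all directions. It also describes a subset of $\Omega$.

\begin{proposition}
If $w\in\Omega$ and $I+M_w(d)\succ0$, then $w+d\in\Omega$ and
\[
\Phi(w+d)\leq\Phi(w)-\ln\det\bigl(I+M_w(d)\bigr).
\]
\end{proposition}

\begin{proof}
For all $x,y>0$, the error term in \eqref{eq:key} is exactly $-x\rho(x/y)$, where
\[
\rho(r):=\frac r3+\frac12-\frac1r+\frac1{6r^2}-\ln(r),\qquad \rho(1)=0,\qquad \rho'(r)=\frac{(r-1)^3}{3r^3}.
\]
So $\rho\geq0$, which is the scalar form of the inequality in \cite{NS}. If $I+M_w(d)\succ0$, then all $1+a_i$ and $1+b_i$ are positive, and so is the Schur complement $\sigma$ of the diagonal block that they form. Using \eqref{eq:line} at $s=1$ with its exact, nonpositive error term gives $S(1)\geq T\sigma>0$. Hence $w+d\in\Omega$, and the bound follows from \eqref{eq:schur}.
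\end{proof}

\section{Quantum relative entropy}\label{sec:QRE}
For positive definite $n$-by-$n$ Hermitian matrices $X$ and $Y$, let $qre(X,Y):=\trace(X\ln(X)-X\ln(Y))$. Self-concordance of the corresponding barrier was left open in \cite{KT} and established in \cite{FS}-Corollary 1.7.

\begin{theorem}[Fawzi and Saunderson \cite{FS}]\label{thm:qre}
The function
\[
\Phi(t,X,Y):=-\ln\bigl(t-qre(X,Y)\bigr)-\ln\det(X)-\ln\det(Y)
\]
is a $(2n+1)$-LH s.c.\ barrier for the closure of the epigraph of $qre$.
\end{theorem}

We show that Lemma \ref{lem:arrow} covers this case too. As in \cite{FS}, we write $qre$ as an integral of quadratic-over-linear functions and expand the integrand. The integral formula is a version of \cite{LR}-Theorem 2.5, and we include its derivation.

\begin{proof}
Give $\mathbb C^{n\times n}$ the inner product $\langle V,W\rangle:=\trace(V^*W)$. Fix $X,Y\succ0$ and Hermitian matrices $H,K$. For $\theta\in[0,1]$, define the self-adjoint operators
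\[
\mathcal A:W\mapsto\theta XW+(1-\theta)WY,\qquad \mathcal B:W\mapsto\theta HW+(1-\theta)WK.
\]
Let $(\xi_i)$ and $(\eta_j)$ be orthonormal eigenbases of $X$ and $Y$, with eigenvalues $x_i$ and $y_j$. The matrices $\xi_i\eta_j^*$ form an orthonormal eigenbasis of $\mathcal A$, with eigenvalues $\theta x_i+(1-\theta)y_j$. In particular, $\mathcal A$ is positive definite uniformly in $\theta$. In this basis, $X-Y$ has coordinates $(x_i-y_j)\xi_i^*\eta_j$. Taylor's formula for $x\ln(x)$ at $y_j$ reads
\[
x_i\ln(x_i/y_j)=x_i-y_j+\int_0^1\frac{(1-\theta)(x_i-y_j)^2}{\theta x_i+(1-\theta)y_j}\,d\theta.
\]
Multiplying by $|\xi_i^*\eta_j|^2$ and summing gives
\begin{equation}\label{eq:int}
qre(X,Y)=\trace(X-Y)+\int_0^1(1-\theta)\bigl\langle X-Y,\mathcal A^{-1}(X-Y)\bigr\rangle\,d\theta.
\end{equation}

At $(X+sH,Y+sK)$, the operator $\mathcal A$ becomes $\mathcal A+s\mathcal B$. With $U:=\mathcal A^{-1}(X-Y)$ and $W:=\mathcal A^{-1}(H-K-\mathcal BU)$, both depending on $\theta$, the difference $X-Y$ becomes $(\mathcal A+s\mathcal B)U+s\mathcal AW$. The inner product in \eqref{eq:int} is therefore an affine function of $s$ plus
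\[
s^2\bigl\langle W,\mathcal A(\mathcal A+s\mathcal B)^{-1}\mathcal AW\bigr\rangle=s^2\bigl\langle W,(\mathcal A-s\mathcal B)W\bigr\rangle+O(s^4),
\]
uniformly in $\theta$. After integration, $qre(X+sH,Y+sK)$ is an affine function of $s$ plus
\begin{equation}\label{eq:PQ}
s^2\,\trace\bigl(P(X-sH)\bigr)+s^2\,\trace\bigl(Q(Y-sK)\bigr)+O(s^4),
\end{equation}
where
\[
P:=\int_0^1\theta(1-\theta)WW^*\,d\theta\succeq0,\qquad Q:=\int_0^1(1-\theta)^2W^*W\,d\theta\succeq0.
\]
The coefficient of $s^2$ is nonnegative, so $qre$ and the domain of $\Phi$ are convex.

Take a spectral decomposition $X^{-1/2}HX^{-1/2}=\sum_{j=1}^na_je_je_j^*$, and put $c_j:=e_j^*X^{1/2}PX^{1/2}e_j\geq0$. Then $\det(X+sH)=\det(X)\prod_j(1+a_js)$ and
\[
s^2\,\trace\bigl(P(X-sH)\bigr)=\sum_{j=1}^nc_js^2(1-a_js)=\sum_{j=1}^n\frac{c_js^2}{1+a_js}+O(s^4).
\]
Treat the second term of \eqref{eq:PQ} in the same way, using the eigenvalues $b_j$ of $Y^{-1/2}KY^{-1/2}$. For $t>qre(X,Y)$ and a direction $(d_t,H,K)\neq0$, the slack then has the form \eqref{eq:S} with $m=(a,b)\in\R^{2n}$. If $m=0$, then $H=K=0$ and $p=d_t\neq0$. Since $\Phi$ is smooth on its domain, Lemma \ref{lem:arrow} gives (B2).

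Finally, $e^{-\Phi}=(t-qre(X,Y))\det(X)\det(Y)$ is homogeneous of degree $2n+1$, and $qre(X,Y)\geq\trace(X-Y)$ by \eqref{eq:int}. So (B1) follows as in Section \ref{sec:RE}.
\end{proof}

\appendix

\section{Comparison with related proofs}\label{sec:compare}

\subsection{Compatibility \cite{KT,NN,Nesterov}}
The most economical earlier route to Theorem \ref{thm:main} known to us is that of \cite{KT}, with the proof of the compatibility theorem cut down to the case at hand. In the notation of Section \ref{sec:RE}, let $\beta:=|p|/T$, $q:=f''/T$ and $r:=\|(a,b)\|_2$, where derivatives are taken along $d$. That route has four steps:
\begin{enumerate}
\item Compute $f''$ and $f'''$.
\item Prove $|f'''|\leq3rf''$, first for one summand and then for the sum.
\item Differentiate $\Phi$ three times and estimate the terms separately, to obtain $\Phi''=\beta^2+q+r^2$ and $|\Phi'''|\leq2\beta^3+3q(\beta+r)+2r^3$.
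\item Prove that $2\beta^3+3q(\beta+r)+2r^3\leq2(\beta^2+q+r^2)^{3/2}$ for all $\beta,q,r\geq0$.
\end{enumerate}
In \cite{KT}, the last two steps are contained in the citation of \cite{NN}. In our proof, the expansion \eqref{eq:key} takes the place of the first step, and the determinant identity \eqref{eq:schur} takes the place of the other three. The estimate that remains, $\|\cdot\|_3\leq\|\cdot\|_2$, is also needed by the earlier route, where it produces the term $2r^3$.

\subsection{Operator convexity \cite{FS,HSF}}
Theorem \ref{thm:main} also follows from \cite{FS} or \cite{HSF} by restriction to diagonal matrices. Those papers replace the first two steps by arguments based on the integral representation of operator convex functions, and they keep the compatibility theorem for the last two. Their results reach further than ours: they include matrix-valued epigraphs, other divergences, and optimality of the barrier parameter, none of which we reprove.

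\end{document}
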